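\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\hull}{\widetilde\Sigma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The limits of Arnoldi-type regularization\\ for normal operators and deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

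\begin{document}
\maketitle

\begin{abstract}
Regularization methods based on the Arnoldi process avoid the transpose, but for
nonsymmetric blur they are observed to perform much worse than methods based on
Golub-Kahan bidiagonalization. We determine the size of this gap. For a normal operator
with connected spectrum, we find the worst-case distance of a solution of smoothness $s$
from the Arnoldi subspace, for every dimension and all small noise levels, up to factors
that depend only on $s$. It is governed by the Green function of the spectrum near the
origin.

For convolution on $\R^d$ with an exponentially decaying kernel there is a dichotomy. If
the transfer function does not enclose the origin, then the iterated Arnoldi-Tikhonov
method with suitable parameters converges for every image. If it does, then no method
with iterates in the Arnoldi subspaces converges for any nonzero compactly supported
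image, even with exact data. For $d\ge2$, the second case contains an open dense subset of
the point spread functions supported in a ball. One-sided linear motion blur belongs to
the first case, but its worst-case error for exact data after $\ell$ Arnoldi steps is
asymptotic to $(2/\log\ell)^s$, against $O(\ell^{-s})$ for the Golub-Kahan process. No
bounded number of products with the transpose removes the logarithm. The worst-case lower
bounds extend to all deterministic black-box algorithms. We also give conditions under
which Arnoldi-type methods stagnate for $cn^2$ steps on periodic $n\times n$ images.
\end{abstract}

\section{Introduction}
Let $T$ be a bounded linear operator without a bounded inverse on an infinite-dimensional
separable complex Hilbert space $\X$. We wish to recover the minimal-norm solution
$x^\dagger$ of
\[
 Tx=y
\]
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Large problems of this kind are
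usually projected onto a Krylov subspace of small dimension $\ell$ and regularized there.
The Arnoldi process builds such a subspace from products with $T$ alone. The Golub-Kahan
process also needs products with the adjoint $T^*$, which we call the transpose.

Bianchi, Donatelli, Furch\`i, and Reichel analyzed the iterated Arnoldi-Tikhonov (iAT)
method in \cite{iAT}, building on \cite{RR}, and the iterated Golub-Kahan-Tikhonov (iGKT)
method in \cite{iGKT}. Their reason for turning to the second method is that the Arnoldi
process gives poor restorations for motion blur and for other matrices that are far from
symmetric; see also \cite{DMR,GNNR,JH}. Yet the rates stated for the two methods in
\cite{iGKT} are identical. They assume that the rank-$\ell$ approximation of the operator
has an error of order $\delta$. This leaves open how large $\ell$ must be, and it cannot
hold as $\delta\to0$ for a noncompact operator such as a convolution on $\R^d$. Thus, the
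theory does not say when the transpose is needed or what it costs to do without it.

This paper answers these questions for normal operators with connected spectrum, a class
that contains all convolutions on $\R^d$ with integrable kernels. Let $r_\ell$ be the
distance from the origin to the curve on which the Green function of the spectrum equals
$1/\ell$. We prove the following.
\begin{enumerate}
\item For solutions $x^\dagger=(T^*T)^{s/2}w$ with $\|w\|\le\rho$, and for
$\delta\le\rho\|T\|^{s+1}$, the worst-case distance from the Arnoldi subspace is
\[
 \rho\,r_\ell^{\,s}+\rho^{1/(s+1)}\delta^{s/(s+1)}
\]
up to factors that depend only on $s$ (Theorem~\ref{thm:rate}). The Golub-Kahan subspace
satisfies the same upper bound with $\|T\|/\ell$ in place of $r_\ell$.
\item For a convolution with an exponentially decaying kernel, either the iAT method
converges for every image, or the Arnoldi subspaces stay away from every nonzero compactly
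supported image (Theorem~\ref{thm:dich}). In dimension $d\ge2$, failure is topologically
generic among point spread functions supported in a ball. For these generic kernels, no
number of forward products improves on the order of accuracy that the Golub-Kahan process
reaches with the same number of transposed products (Theorem~\ref{thm:generic}).
\item For one-sided linear motion blur, $r_\ell\sim1/(2\log\ell)$. To reach the optimal
order of worst-case accuracy, the Arnoldi process needs $\exp(c\,\delta^{-1/(s+1)})$
steps, whereas $O(\delta^{-1/(s+1)})$ Golub-Kahan steps suffice. The number of forward
products remains exponential if a bounded number of transposed products is allowed
(Theorem~\ref{thm:motion}).
\item For periodic $n\times n$ images, a transfer function whose range contains a disc
about the origin forces $cn^2$ Arnoldi steps, provided that the relevant Fourier
coefficients of the data are not small (Corollary~\ref{cor:periodic}).
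\end{enumerate}
The lower bounds concern the subspaces themselves. They therefore hold for every
parameter choice rule and every number of Tikhonov iterations, and also for GMRES and its
restarted and range-restricted variants.

Several ingredients have a long history. For well-posed systems, the value of the Green
function at the origin gives the linear rate of convergence \cite{DTT}, and the circulant
shift is the classical example of a surrounding spectrum that defeats GMRES but not the
normal equations \cite{NRT}. Sublinear convergence for singular problems is studied by
Nevanlinna \cite{Nev}, and fast decreasing polynomials at corners by Totik and Varga
\cite{TV}. The complexity of ill-posed problems with a self-adjoint operator, or with
access to $T^*$, is due to Nemirovski and Polyak \cite{NP,Nem}. Caruso, Michelangeli, and
Novati \cite{CMN} give abstract criteria and examples for $x^\dagger$ to lie in the closed
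Krylov subspace, and Caruso \cite{Car} shows that it always does for compact normal
operators. Recent lower bounds for transpose-free algorithms on general matrices appear in
\cite{DEM,HHT}. Closest to our first result is the work of Chen, Epperly, Mahoney, Meyer,
and Urschel \cite{CEMMU}. They use Green functions to bound the one-sided complexity of
linear systems whose matrix is normal with eigenvalues in a sector, and they allow
randomized algorithms. Theorem~\ref{thm:rate} differs in that it covers noisy data, source
conditions, and every connected spectrum with uniform constants. This includes the cusp
that motion blur produces. To our knowledge, the other three results have no counterpart
in the literature.

Section~\ref{sec:pre} introduces the methods and the Green function, and
Section~\ref{sec:rate} derives the general rates. Section~\ref{sec:conv} treats
convolution equations, Section~\ref{sec:motion} motion blur, and Section~\ref{sec:disc}
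discretized problems. Section~\ref{sec:end} concludes. The proofs of the general lemmas
are collected in the appendix.

\section{Preliminaries}\label{sec:pre}
Put $|T|=(T^*T)^{1/2}$. For $s,\rho>0$, the source set is
$\X_{s,\rho}=\{|T|^sw:\|w\|\le\rho\}$; thus $s=2\nu$ in the notation of \cite{iGKT}. The
letters $c$ and $C$ denote positive constants, and $D(a,r)$ is the closed disc with
center $a$ and radius $r$.

\subsection{Krylov subspace methods}
After $\ell\ge1$ steps, the Arnoldi and Golub-Kahan solution subspaces are
\[
 \K_\ell=\K_\ell(T,y^\delta)=\spn\{y^\delta,Ty^\delta,\dots,T^{\ell-1}y^\delta\},
 \qquad \G_\ell=\K_\ell(T^*T,T^*y^\delta).
\]
With $W=\K_\ell$ and $W=\G_\ell$, respectively, the iAT and iGKT methods compute
\begin{equation}\label{eq:it}
 x_0=0,\qquad
 x_i=\operatorname*{argmin}_{x\in W}\ \|Tx-y^\delta\|^2+\alpha\|x-x_{i-1}\|^2,
 \quad i=1,2,\dots
\end{equation}
More generally, let $\K_{\ell,m}(T,y^\delta)$ be spanned by the vectors obtained from
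$y^\delta$ by fewer than $\ell$ applications of $T$ and at most $m$ applications of $T^*$,
in any order. Then $\K_{\ell,0}=\K_\ell$ and $\G_\ell\subset\K_{\ell,\ell}$. Define
\[
 \E_{\ell,m}(\delta)=\sup\bigl\{\dist(x^\dagger,\K_{\ell,m}(T,y^\delta)):
 x^\dagger\in\X_{s,\rho},\ \|Tx^\dagger-y^\delta\|\le\delta\bigr\},
 \qquad \E_\ell=\E_{\ell,0}.
\]

A \emph{deterministic black-box algorithm} receives $y^\delta$ and may know $\delta$, $s$,
$\rho$, and the unitary equivalence class of $T$. It requests products with $T$ and $T^*$.
Each requested vector, as well as the output, is an arbitrary function of the information
received so far. The next lemma is Nemirovski's resisting oracle \cite{Nem}, with the two
kinds of products counted separately.

\begin{lemma}\label{lem:oracle}
Consider a deterministic black-box algorithm that requests fewer than $\ell$ products with
$T$ and at most $m$ products with $T^*$. For all $T$, $x^\dagger$, and $y^\delta$, there
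is a unitary $U$ with $Uy^\delta=y^\delta$ such that its output $x$ for the operator
$UTU^*$ satisfies $\|x-Ux^\dagger\|\ge\dist(x^\dagger,\K_{\ell,m}(T,y^\delta))$.
\end{lemma}

Hence every lower bound for $\E_{\ell,m}$ also bounds the worst-case error of these
algorithms on the operators that are unitarily equivalent to $T$.

\subsection{The Green function of the spectrum}
Let $\Sigma$ be the spectrum of $T$. Our standing hypothesis is that
\begin{equation}\tag{H}\label{H}
 \Sigma\text{ is connected and contains }0\text{ and at least one other point.}
\end{equation}
Let $\Omega$ be the unbounded component of $\C\setminus\Sigma$, and let
$\hull=\C\setminus\Omega$ be the spectrum with its holes filled. Let $\Psi$ map
$\{|w|>1\}$ conformally onto $\Omega$, with $\Psi(\infty)=\infty$. The Green function is
given by $g(\Psi(w))=\log|w|$, and $g=0$ on $\hull$. For $\eps>0$, put
\[
 r(\eps)=\min\{|z|:g(z)\ge\eps\},\qquad r_\ell=r(1/\ell),\qquad
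 r_\infty=\lim_{\ell\to\infty}r_\ell=\dist(0,\Omega).
\]
We say that $\Sigma$ \emph{encloses the origin} if $r_\infty>0$. Let $\phi_\eps$ map the
Jordan domain $\{g<\eps\}$ conformally onto the unit disc with $\phi_\eps(0)=0$, and put
$R(\eps)=1/|\phi_\eps'(0)|$. By the Schwarz lemma, $R(\eps)\ge r(\eps)$. For an interval
we have
\begin{equation}\label{eq:interval}
 \Sigma=[0,a]:\qquad g(z)\le g(-|z|)=2\arsinh\sqrt{|z|/a},\qquad
 r(\eps)=a\sinh^2(\eps/2).
\end{equation}
The next two lemmas apply to every compact set $\Sigma$ with the property \eqref{H}. The
first is a weighted Bernstein-Walsh inequality, and the second shows that it is sharp at
the origin.

\begin{lemma}\label{lem:BW}
Let $p$ be a polynomial of degree at most $\ell$, and let $E=\max_\Sigma|z|^s|p(z)|$. Then
$|z|^s|p(z)|\le Ee^{(\ell+s)g(z)}$ for all $z\in\C$. If $p(0)=1$, then
$E\ge e^{-(\ell+s)\eps}R(\eps)^s$ for all $\eps>0$. In particular,
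$E\ge e^{-1-s}r_\ell^{\,s}$.
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $N\ge1$ be an integer and let $r\ge r_\ell$. There is a polynomial $p(z)=1-zq(z)$ of
degree at most $\ell$ such that
\[
 |p(z)|\le C\min\{1,(r/|z|)^N\},\qquad |q(z)|\le C\min\{1/r,1/|z|\}
 \qquad(z\in\Sigma),
\]
where $C$ depends only on $N$.
\end{lemma}

Finally, let $E_{\ell,m}$ be the infimum of $\max_\Sigma|z|^s|p(z,\bar z)|$ over all
polynomials $p$ of degree at most $\ell$ in $z$ and at most $m$ in $\bar z$ with
$p(0,0)=1$. For normal matrices, a reduction of the following kind is due to Greenbaum and
Gurvits \cite{GG}.

\begin{lemma}\label{lem:reduce}
Assume \eqref{H}. If $m=0$ or $T$ is normal, then $\E_{\ell,m}(0)\ge\rho E_{\ell,m}$. If
$m=0$ and $T$ is normal, then equality holds.
\end{lemma}

\section{Convergence rates}\label{sec:rate}
We first give upper bounds that treat both processes in the same way. For $\G_\ell$, the
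bound \eqref{eq:dist} is classical \cite{NP}.

\begin{prop}\label{prop:upper}
Suppose that either
\begin{itemize}
\item $W=\K_\ell$, the operator $T$ is normal and satisfies \eqref{H}, and
$r\ge r_\ell$; or
\item $W=\G_\ell$, the operator $T\ne0$ is arbitrary, and $r\ge\|T\|/\ell$.
\end{itemize}
Then, with $C_s$ depending only on $s$,
\begin{equation}\label{eq:dist}
 \dist(x^\dagger,W)\le C_s(\rho r^s+\delta/r)\qquad(x^\dagger\in\X_{s,\rho}).
\end{equation}
For every $x^\dagger$, the iterates \eqref{eq:it} with $\alpha=r^2$ satisfy, with an
absolute constant $C$,
\begin{equation}\label{eq:iterr}
 \|x^\dagger-x_i\|\le
 C\,i\,\bigl(\|(I+T^*T/\alpha)^{-1/2}x^\dagger\|+\delta/\sqrt\alpha\bigr).
\end{equation}
\end{prop}

\begin{proof}
In the first case, take $p$ and $q$ from Lemma~\ref{lem:filter} and put
$v=q(T)y^\delta\in W$. Then $x^\dagger-v=p(T)x^\dagger-q(T)(y^\delta-y)$. In the second
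case, apply the lemma to $[0,\|T\|^2]$ with $r^2$ in place of $r$, as
\eqref{eq:interval} permits, and put $v=q(T^*T)T^*y^\delta\in W$. Then
$x^\dagger-v=p(T^*T)x^\dagger-q(T^*T)T^*(y^\delta-y)$. With $N\ge s$, the spectral theorem
gives \eqref{eq:dist} in both cases.

Now let $S=(I+T^*T/\alpha)^{-1}$ and $\|x\|_\alpha=\|S^{-1/2}x\|\ge\|x\|$. With $N=2$, the
same identities give
\[
 \|x^\dagger-v\|_\alpha\le C(\|S^{1/2}x^\dagger\|+\delta/\sqrt\alpha).
\]
Let $\Pi$ be the projector onto $W$ that is orthogonal for $\|\cdot\|_\alpha$. Then $x_i$
is the image under $\Pi$ of the unconstrained minimizer in \eqref{eq:it}, so that
\[
 x^\dagger-x_i=(I-\Pi)x^\dagger+\Pi S(x^\dagger-x_{i-1})
 -\alpha^{-1}\Pi ST^*(y^\delta-y).
\]
In the norm $\|\cdot\|_\alpha$, the first term is bounded by $\|x^\dagger-v\|_\alpha$ and
the last by $\delta/\sqrt\alpha$. Moreover, $S$ is a contraction in this norm, and
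$\|Sx^\dagger\|_\alpha=\|S^{1/2}x^\dagger\|$. Induction on $i$ yields \eqref{eq:iterr}.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume \eqref{H}. Then $\E_\ell(0)\ge e^{-1-s}\rho\,r_\ell^{\,s}$ for all $\ell\ge1$. If
in addition $T$ is normal and $0\le\delta\le\rho\|T\|^{s+1}$, then
\[
 c_s\bigl(\rho\,r_\ell^{\,s}+\rho^{\frac1{s+1}}\delta^{\frac s{s+1}}\bigr)
 \le\E_\ell(\delta)\le
 C_s\bigl(\rho\,r_\ell^{\,s}+\rho^{\frac1{s+1}}\delta^{\frac s{s+1}}\bigr),
\]
where $c_s$ and $C_s$ depend only on $s$. For $s\le1$ and fixed $i$, the iAT method with
$\sqrt\alpha=\max\{r_\ell,(\delta/\rho)^{1/(s+1)}\}$ attains this order.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:BW} and~\ref{lem:reduce}. Let $T$ be normal
and put $t=(\delta/\rho)^{1/(s+1)}\le\|T\|$. The upper bounds follow from
Proposition~\ref{prop:upper} with $r=\max\{r_\ell,t\}$, since
$\|(I+T^*T/\alpha)^{-1/2}x^\dagger\|\le\rho\alpha^{s/2}$ for $s\le1$.

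By \eqref{H}, the spectrum of $|T|$ is $[0,\|T\|]$. For $\delta>0$, choose $w$ of norm
$\rho$ in the spectral subspace of $|T|$ for $[t/2,t]$, and let $x^\dagger=|T|^sw$. Then
$y^\delta=0$ is admissible, so $\E_\ell(\delta)\ge\|x^\dagger\|\ge\rho(t/2)^s$. Together
with $\E_\ell(\delta)\ge\E_\ell(0)$, this proves the lower bound.
\end{proof}

\begin{exmp}
For normal $T$ satisfying \eqref{H}, the comparison of the two processes is thus a
comparison of $r_\ell$ with $\|T\|/\ell$. We always have $r_\ell\ge\|T\|/(4\ell^2)$; see
\eqref{eq:koebe}. If $\Sigma$ is a circular sector with vertex $0$ and opening
$\theta<2\pi$, then the behavior of $\Psi$ at a corner shows that $r_\ell$ is of order
$\ell^{-(2-\theta/\pi)}$. The Arnoldi bound is then the better one for $\theta<\pi$ and
the worse one for $\theta>\pi$; compare \cite{CEMMU,Nev}.
\end{exmp}

\section{Convolution equations}\label{sec:conv}
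Let $\X=L^2(\R^d)$ and $Tx=k*x$, where
\begin{equation}\label{eq:exp}
 k\ne0,\qquad \int e^{a|t|}|k(t)|\,dt<\infty\quad\text{for some }a>0.
\end{equation}
The transfer function $\hat k(\xi)=\int k(t)e^{-\ii\xi\cdot t}dt$ is Lipschitz continuous
and extends analytically to a neighborhood of $\R^d$. Hence $T$ is normal and injective,
and $\Sigma=\hat k(\R^d)\cup\{0\}$ satisfies \eqref{H}. Theorem~\ref{thm:rate} shows that
the worst-case error does not tend to zero when $\Sigma$ encloses the origin. We now show
that in this case every compactly supported image is affected.

\begin{theorem}\label{thm:dich}
Assume \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] Suppose that $\Sigma$ does not enclose the origin. For every $x^\dagger$ and
fixed $i$, the iAT solution converges to $x^\dagger$ if $\alpha\to0$,
$\delta^2/\alpha\to0$, and $\ell$ is so large that $r_\ell^2\le\alpha$.
\item[(b)] Suppose that $\Sigma$ encloses the origin. Let $x^\dagger\ne0$ have compact
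support, and fix a bounded set in $\R^d$. There are $c,\delta_0>0$ with the following
property. If $y^\delta-y$ is supported in that set and has norm at most $\delta_0$, then
\[
 \|Tx-y^\delta\|\ge c\quad\text{and}\quad\|x-x^\dagger\|\ge c
 \qquad\text{for all }\ell\text{ and all }x\in\K_\ell(T,y^\delta).
\]
\end{enumerate}
\end{theorem}

In case (b), the discrepancy principle is never satisfied once $\delta$ is small.

\begin{proof}
Part (a) follows from \eqref{eq:iterr} and the injectivity of $T$. For (b), it suffices to
show that $\|p(T)y^\delta\|\ge c$ for all polynomials with $p(0)=1$. This is the claim on
the residual, and the claim on the error follows from
$\|T\|\,\|x-x^\dagger\|\ge\|Tx-y^\delta\|-\delta_0$ after decreasing $\delta_0$ and $c$.

\emph{Step 1: a family of loops.} The set $F=\{\xi:|\hat k(\xi)|\ge r_\infty\}$ is
compact, and $\partial\hull\subset\hat k(F)$. Cover $F$ by finitely many closed balls
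$B_j$ with centers in $F$, so small that $Y_j=\hat k(B_j)$ lies in a disc $\Delta_j$ at
distance at least $r_\infty/2$ from $0$. Let $L_j$ be a branch of the logarithm on
$\Delta_j$. Join $j$ and $j'$ by an edge if $Y_j\cap Y_{j'}\ne\emptyset$. The difference
$L_j-L_{j'}$ is then a constant in $2\pi\ii\Z$.

If these constants summed to zero along every cycle of the graph, we could adjust the
branches to obtain a continuous logarithm on $Y=\bigcup Y_j$. By Borsuk's criterion
\cite[Chapter~IV]{Bur}, such a logarithm exists only if $0$ lies in the unbounded
component of $\C\setminus Y$. This is false, since $Y\supset\partial\hull$. So some cycle,
which we label $1,\dots,J$, has a nonzero sum. Choose $a_j,b_j\in B_j$ with
$\hat k(b_j)=\hat k(a_{j+1})$, where $a_{J+1}=a_1$. For any points $\xi_j\in B_j$, the
function $\hat k$ maps the segments $[a_j,\xi_j]$ and $[\xi_j,b_j]$, $j=1,\dots,J$, to a
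closed curve $\Gamma$ with nonzero winding number about $0$.

\emph{Step 2: the zeros of the data.} The function $\hat y=\hat k\,\hat x^\dagger$ is
analytic and not identically zero. The Fourier transform of the noise is $O(\delta_0)$ on
compact subsets of $\C^d$. For small $\delta_0$, there are therefore fixed balls
$B_j'\subset B_j$ and a constant $\beta>0$ such that $|\hat y^\delta|\ge\beta$ on each
$B_j'$. Moreover, $\hat y^\delta$ is uniformly bounded on a fixed complex neighborhood of
$\bigcup B_j$.

Let $\xi_j\in B_j'$, and parametrize the $2J$ segments as $\gamma(t)=a+t(\xi_j-a)$, where
$a\in\{a_j,b_j\}$. Each function $f=\hat y^\delta\circ\gamma$ is uniformly bounded on a
fixed neighborhood of $[0,1]$, and $|f(1)|\ge\beta$. By Jensen's formula, $f$ has a
bounded number of zeros in a smaller neighborhood. After they are divided out, Harnack's
inequality bounds the quotient from below on $[0,1]$. Replace each zero by the nearest
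point of $[0,1]$, and add the point $0$ to this list $d$ times. We obtain points
$t_{\gamma,n}\in[0,1]$ with
\[
 \prod_n|t-t_{\gamma,n}|\le C\,t^d\,|\hat y^\delta(\gamma(t))|\qquad(0\le t\le1).
\]
Their number and the constant $C$ are bounded independently of the $\xi_j$ and of the
noise.

\emph{Step 3: Cauchy's formula.} Put
$Q(z)=\prod_{\gamma,n}\bigl(1-z/\hat k(\gamma(t_{\gamma,n}))\bigr)$. Then $Q(0)=1$. Since
$\hat k$ is Lipschitz continuous and $|\hat k|\ge r_\infty/2$ on the balls, we have
$|Q(\hat k(\gamma(t)))|\le Ct^d|\hat y^\delta(\gamma(t))|$ on every segment. Therefore
\[
 2\pi\le\Bigl|\oint_\Gamma\frac{p(z)Q(z)}{z}\,dz\Bigr|
 \le C\sum_\gamma\int_0^1\bigl|p(\hat k)\,\hat y^\delta\bigr|(\gamma(t))\,t^d\,dt .
\]
The right-hand side no longer involves $Q$. Average it over $\xi_j\in B_j'$. The map
$\xi_j\mapsto a+t(\xi_j-a)$ takes values in $B_j$ and has Jacobian $t^d$. Hence
\[
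 1\le C\sum_j\int_{B_j}|p(\hat k)\,\hat y^\delta|\,d\xi\le C\|p(T)y^\delta\|,
\]
by the Cauchy-Schwarz inequality and Plancherel's theorem.
\end{proof}

\begin{exmp}
For a Gaussian that is off center by $b\ne0$, we have
$\hat k(\xi)=e^{-|\xi|^2/2-\ii b\xi_1}$. The frequencies $|\xi_1|\le\pi/|b|$ on the first
axis are mapped to a closed curve around the origin. So (a) holds for the centered
Gaussian, and (b) holds after any shift, however small.
\end{exmp}

Let $\mathcal S$ be the set of nonnegative functions with integral one that are supported
in the unit ball, with the $L^1$ metric.

\begin{theorem}\label{thm:generic}
Let $d\ge2$. For all $k$ in an open dense subset of $\mathcal S$, the spectrum contains a
disc $D(0,r_0)$ with $r_0>0$, so that Theorem~\ref{thm:dich}(b) applies. Whenever $T$ is
normal, satisfies \eqref{H}, and has $D(0,r_0)\subset\Sigma$, we have
\[
 \E_{\ell,m}(0)\ge e^{-1-s/2}\rho\Bigl(\frac{r_0}{2m+2}\Bigr)^{s}
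 \qquad\text{for all }\ell\ge1,\ m\ge0 .
\]
\end{theorem}

By \eqref{eq:dist}, $m$ Golub-Kahan steps give the error $O(m^{-s})$ for exact data. For
these operators, additional forward products cannot improve this order.

\begin{proof}
Let $\mathcal O$ consist of those $k\in\mathcal S$ for which $\hat k$ maps some closed
curve in $\R^d$ to a curve that avoids $0$ and has nonzero winding number about it. The
set $\mathcal O$ is open. Closed curves in $\R^d$ are contractible, so $\hat k$ attains
every value near $0$ when $k\in\mathcal O$.

To see that $\mathcal O$ is not empty, average the translates of a narrow bump by $0$,
$e_1/2$, and $e_2/2$, where $e_1,e_2$ are unit coordinate vectors. The transfer function
has the factor $1+e^{-\ii\xi_1/2}+e^{-\ii\xi_2/2}$, which has a nondegenerate zero at
$(\xi_1,\xi_2)=(4\pi/3,-4\pi/3)$. The other factor does not vanish near this point. Thus
we obtain some $b\in\mathcal O$. Given $k\in\mathcal S$ and $0<\eta<1$, put
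\[
 k_\omega(t)=(1-\eta)k(t)+\eta\,b(t)(1+\cos\omega t_1).
\]
By the Riemann-Lebesgue lemma, $\int k_\omega\to1$ and
$\hat k_\omega(\xi+\omega e_1)\to\frac\eta2\hat b(\xi)$ locally uniformly as
$\omega\to\infty$. For large $\omega$, the normalized $k_\omega$ therefore lies in
$\mathcal O$ and within $4\eta$ of $k$. So $\mathcal O$ is dense.

Now let $p(z,\bar z)$ have degree at most $m$ in $\bar z$, with $p(0,0)=1$. Its mean over
the circle $|z|^2=t$ is a polynomial $A(t)$ of degree at most $m$ with $A(0)=1$. Hence
$\max_\Sigma|z|^s|p|\ge\max_{0\le t\le r_0^2}t^{s/2}|A(t)|$. Apply Lemma~\ref{lem:BW} to
$[0,r_0^2]$ with degree $m+1$ and exponent $s/2$, and use \eqref{eq:interval} and
Lemma~\ref{lem:reduce}.
\end{proof}

\section{Motion blur}\label{sec:motion}
We turn to the one-sided linear motion blur on $L^2(\R^d)$, $d\ge1$,
\begin{equation}\label{eq:motion}
 (Tx)(t)=\int_0^1x(t-\tau e_1)\,d\tau .
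\end{equation}
Its transfer function is $\chi(\ii\xi_1)$, where $\chi(\lambda)=(1-e^{-\lambda})/\lambda$.
The operator is normal and injective, has norm one, and satisfies \eqref{H} with
$\Sigma=\chi(\ii\R)$.

Its Green function can be found in closed form. We have
$1/\chi(2\ii\tau)=\tau\cot\tau+\ii\tau$ at the nonzero points of the spectrum. For
$|\tau|<\pi$, these points form the boundary of the region
\[
 G=\{a+\ii\tau:|\tau|<\pi,\ a<\tau\cot\tau\},
\]
and for $|\tau|>\pi$ they lie outside $G$. Hence $\Omega=\{z:1/z\in G\}$, and
$\partial\hull$ is the Jordan curve $\chi(\ii[-2\pi,2\pi])$, which has an inward cusp at
$0$. The principal branch of the Lambert $W$ function maps $\C\setminus(-\infty,-1/e]$
conformally onto $-G$; see \cite{Cor}. Equivalently, $z\mapsto ze^{1/z-1}$ maps $\Omega$
conformally onto $\C\setminus[0,1]$. Thus
\begin{equation}\label{eq:green}
 g(z)=g_{[0,1]}\bigl(ze^{1/z-1}\bigr)\qquad(z\in\Omega),
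\end{equation}
where $g_{[0,1]}$ is the Green function of $[0,1]$.

\begin{theorem}\label{thm:motion}
Let $T$ be given by \eqref{eq:motion}.
\begin{enumerate}
\item[(a)] As $\ell\to\infty$,
\[
 r_\ell\sim\frac1{2\log\ell},\qquad
 \E_\ell(0)\sim\rho\Bigl(\frac2{\log\ell}\Bigr)^{s}.
\]
\item[(b)] For all $\ell\ge1$ and $m\ge0$, with $c_s$ depending only on $s$,
\[
 \E_{\ell,m}(0)\ge\frac{c_s\,\rho}{\bigl((m+1)^2\log(\ell+m+3)\bigr)^{s}} .
\]
\end{enumerate}
\end{theorem}

Consequently, as $\delta\to0$, a worst-case error of order
$\rho^{1/(s+1)}\delta^{s/(s+1)}$ requires $\log\ell\ge c(\rho/\delta)^{1/(s+1)}$ when $m$
is bounded. By \eqref{eq:dist}, the Golub-Kahan subspace reaches this order with
$\ell=\lceil(\rho/\delta)^{1/(s+1)}\rceil$.

\begin{proof}[Proof of (a)]
If $z\in\Omega$, then $|\im(1/z)|<\pi$ and $\re(1/z)<1$. For $|z|=r\le1/4$, this forces
$\re(1/z)\le-(r^{-2}-\pi^2)^{1/2}$. Also $-r\in\Omega$. By \eqref{eq:interval} and
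\eqref{eq:green},
\begin{equation}\label{eq:gmax}
 2\arsinh\bigl(re^{-1-1/r}\bigr)^{1/2}\le\max_{|z|=r}g(z)\le
 2\arsinh\bigl(re^{-1-\sqrt{r^{-2}-\pi^2}}\bigr)^{1/2}.
\end{equation}
It follows that $r(\eps)\sim1/(2\log(1/\eps))$ as $\eps\to0$.

Write $r=r(\eps)$. The compact set $\{r/z:g(z)\ge\eps\}\cup\{0\}$ has logarithmic capacity
$r/R(\eps)$. It lies in the rectangle $[-1,r]+\ii[-\pi r,\pi r]$, whose capacity tends to
$1/4$ as $r\to0$. Hence $R(\eps)\ge(4-o(1))\,r(\eps)$. Lemma~\ref{lem:BW} with
$\eps=1/(\ell\log\ell)$ now gives $E_{\ell,0}\ge((2-o(1))/\log\ell)^s$.

For the converse, let $n=\lfloor\ell/2\rfloor$ and $\eps=(\log\ell)/n$. Choose $\zeta$
with $g(\zeta)=\eps$ and $|\zeta|=r(\eps)$, and let $V$ be the domain that
Lemma~\ref{lem:approx} provides for $\Sigma$ and $\zeta$. Then
$\dist(0,\partial V)=r(\eps)$. Let $\phi$ map $V$ conformally onto the unit disc, with
$\phi(0)=0$ and $\phi'(0)=1/R>0$. By Koebe's theorem, $R\le4r(\eps)$. The function
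$f(z)=(R\phi(z)/z)^s$ satisfies $f(0)=1$, $|f|\le4^s$, and $|z|^s|f|\le R^s$ in $V$.
Lemma~\ref{lem:approx} gives a polynomial $P$ of degree less than $\ell$ with
$|f-P|\le15\cdot4^s/\ell$ on $\Sigma$. The choice $p=P/P(0)$ shows that
$E_{\ell,0}\le((2+o(1))/\log\ell)^s$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p(z,\bar z)=\sum_{j=0}^mp_j(z)\bar z^j$ with $\deg p_j\le\ell$ and $p_0(0)=1$, and
put $E=\max_\Sigma|z|^s|p|$ and $M=m+1$. By Lemma~\ref{lem:reduce}, it suffices to bound
$E$ from below. Define
\[
 H(z,\lambda)=\sum_{j=0}^mp_j(z)\,z^j(1-\lambda z)^{m-j},\qquad
 h(\lambda)=H(\chi(\lambda),\lambda).
\]
We have $1-\lambda\chi(\lambda)=e^{-\lambda}$, and
$\overline{\chi(\lambda)}=e^\lambda\chi(\lambda)$ for imaginary $\lambda$. So
$h=e^{-m\lambda}p(\chi,\bar\chi)$ on the imaginary axis, $h(2\pi\ii)=1$, and $h$ is
bounded in the right half-plane. The maximum principle gives
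\begin{equation}\label{eq:half}
 |\chi(\lambda)|^s|h(\lambda)|\le E\qquad(\re\lambda\ge0).
\end{equation}

\emph{Step 1: many preimages.} Put $b=30M$, and let $u=1/z$ satisfy $\im u\ge b$. Fix
$j\in\{1,\dots,M\}$. On the disc $D(2\pi\ii j,1)$ we have $|\lambda/u|\le1/4$, and hence
$|\log(1-\lambda/u)|\le\frac43|\lambda/u|\le\frac13$. The map
$\lambda\mapsto2\pi\ii j-\log(1-\lambda/u)$ therefore has a fixed point $\lambda_j$ in
this disc, and $\chi(\lambda_j)=z$.

We claim that $\re\lambda_j\ge0$. Otherwise $|1-\lambda_j/u|=|e^{-\lambda_j}|>1$, that is,
$|\lambda_j|^2>2\re(\lambda_j\bar u)$. Since $\im\lambda_j\ge\frac23|\lambda_j|$ and
$|\re\lambda_j|\,|u|\le\frac43|\lambda_j|$, this yields
$|\lambda_j|>\frac43b-\frac83$. But $|\lambda_j|\le8M$, a contradiction.

By \eqref{eq:half}, $|z|^s|H(z,\lambda_j)|\le E$ for $j=1,\dots,M$. The polynomial
$H(z,\cdot)$ has degree at most $m$, and $|\lambda_j-\lambda_{j'}|\ge4|j-j'|$. For
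$|\lambda|\le8$, Lagrange interpolation gives
\begin{equation}\label{eq:lagr}
 |z|^s|H(z,\lambda)|\le E\sum_{j=1}^M\frac{(16M)^m}{4^m(j-1)!\,(M-j)!}
 =E\,\frac{(8M)^m}{m!}\le Ee^{8M}.
\end{equation}
The same holds for $\im u\le-b$, by conjugating the nodes.

\emph{Step 2: closing the cusp.} The bound \eqref{eq:lagr} holds on the set
$K=\{z:|\im(1/z)|\ge b\}\cup\{0\}$, which consists of two tangent discs. The Green
function of $K$ is $\log|\coth(\pi u/4b)|$ for $|\im u|<b$. Let
\[
 r_0=\frac1{2b\log(\ell+m+3)} .
\]
If $|z|\le r_0$ and $z\notin K$, then $|\re u|\ge b\log(\ell+m+3)$, and the Green function
is at most $3e^{-\pi|\re u|/2b}\le3/(\ell+m+3)$. The polynomial $H(\cdot,\lambda)$ has
degree at most $\ell+m$. Lemma~\ref{lem:BW}, applied to $K$, gives
\[
 |z|^s|H(z,\lambda)|\le Ee^{A}\qquad(|z|\le r_0,\ |\lambda|\le8),\qquad A=8M+3+s.
\]

\emph{Step 3: evaluation at a zero of $\chi$.} For $|\eta|\le r_0$ we have
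$|\eta|/7\le|\chi(2\pi\ii+\eta)|\le|\eta|$. So the subharmonic function
$\log(|\chi|^s|h|/E)$, evaluated at $2\pi\ii+\eta$, is at most $A$ for $|\eta|\le r_0$. By
\eqref{eq:half}, it is at most $0$ on the right half of this disc. In the left half-disc,
the harmonic measure of the circular arc at $\eta$ is at most $2|\eta|/r_0$. The function
is therefore at most $2$ on the circle $|\eta|=r_0/A$. By the maximum principle,
\[
 1=|h(2\pi\ii)|\le e^2E\,(7A/r_0)^s ,
\]
which is the claim.
\end{proof}

\begin{exmp}
The effect is not only asymptotic. By \eqref{eq:gmax}, $r_\ell\le0.1$ requires
$\ell\ge300$, and $r_\ell\le0.01$ requires $\ell>10^{22}$. The Golub-Kahan quantity
$\|T\|/\ell$ reaches these values after $10$ and $100$ steps.
\end{exmp}

The logarithm is also present for each individual image. For $\xi\in\R$, let
$\omega(\xi)=\int|\hat x^\dagger(\xi,\xi')|^2d\xi'$, where $\xi'$ collects the remaining
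$d-1$ frequencies.

\begin{prop}\label{prop:each}
Let $T$ be given by \eqref{eq:motion}, let $x^\dagger\ne0$ have compact support, and let
the data be exact. There are $c>0$ and an integer $\kappa\ge0$ such that
\[
 \dist(x^\dagger,\K_\ell)\ge c\,(\log\ell)^{-\kappa-1/2}\qquad(\ell\ge2).
\]
One may take $\kappa=0$ if $\omega(\pm2\pi)\ne0$. If $x^\dagger\in H^1(\R^d)$ and $i$ is
fixed, then the iAT error with $\alpha=r_\ell^2$ is $O((\log\ell)^{-1/2})$, and the iGKT
error with $\alpha=\ell^{-2}$ is $O(\ell^{-1/2})$.
\end{prop}

\begin{proof}
The function $\omega$ is real analytic and not identically zero. Let $\xi_j$ be its zeros
in $[-2\pi,2\pi]$, of orders $2\kappa_j$, and put
$Q(z)=\prod_j(z-\chi(\ii\xi_j))^{\kappa_j}$. Then $|Q(\chi(\ii\xi))|^2\le C\omega(\xi)$ on
this interval. Let $\kappa$ be the order of $Q$ at $0$. If $\deg p\le\ell$, $p(0)=1$, and
$P=pQ$, then
\[
 \int_{\partial\hull}|P|^2|dz|\le C\|p(T)x^\dagger\|^2 .
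\]
The curve $\partial\hull$ is rectifiable, so $P(\Psi(w))\Psi'(w)^{1/2}w^{-\deg P}$ belongs
to the Hardy space $H^2$ of $\{|w|>1\}$. Its integral means decrease with $|w|$. For
$\eps=1/\ell$, the integral of $|P|^2$ over the curve $\{g=\eps\}$ is therefore at most
$e^{(2\deg P+1)\eps}\le C$ times the integral over $\partial\hull$. Now $f=P/\phi_\eps^\kappa$
is analytic in $\{g<\eps\}$, and $|f(0)|\ge cR(\eps)^\kappa$. The mean value inequality,
transferred to the unit disc by $\phi_\eps$, gives
\[
 \int_{g=\eps}|P|^2|dz|=\int_{g=\eps}|f|^2|dz|\ge2\pi R(\eps)|f(0)|^2
 \ge c\,r_\ell^{2\kappa+1}.
\]
This proves the lower bound.

For $|\xi-2\pi j|\le\pi$ we have $|\chi(\ii\xi)|\ge c|\xi-2\pi j|/(1+|j|)$. Hence
\[
 \|(I+T^*T/\alpha)^{-1/2}x^\dagger\|^2\le
 C\sqrt\alpha\sum_{j\in\Z}(1+|j|)\max_{|\xi-2\pi j|\le\pi}\omega(\xi).
\]
If $x^\dagger\in H^1$, then also $t_1x^\dagger\in H^1$. So $(1+\xi^2)\omega$ and its
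derivative are integrable, and the sum is finite. The upper bounds follow from
\eqref{eq:iterr}.
\end{proof}

\section{Discretized problems}\label{sec:disc}
For an invertible matrix and exact data, the Arnoldi subspaces eventually contain the
solution. The obstruction of Section~\ref{sec:conv} then appears as a delay that grows
with the size of the image. In this section, $k$ is a finitely supported point spread
function on $\Z^d$, and $\Sigma=\hat k(\R^d)$.

\begin{coro}\label{cor:bc}
Suppose that $0$ is an interior point of $\hull$ and that $k$ is supported in $[-w,w]^d$.
Let $x^\dagger\ne0$ be supported in $[-n_0,n_0]^d$. Let $T_n$ be the blurring matrix on
$[-n,n]^d$ with zero, periodic, reflective, or antireflective boundary conditions. There
is $c>0$, independent of $n$, such that
$\dist(x^\dagger,\K_\ell(T_n,T_nx^\dagger))\ge c$ for all $\ell\le(n-n_0-1)/w$.
\end{coro}

\begin{proof}
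The proof of Theorem~\ref{thm:dich}(b) applies to the convolution $T$ on $\ell^2(\Z^d)$,
with $F$ restricted to one period cell. For $j\le\ell$, the boundary conditions are not
activated, and $T_n^jx^\dagger=T^jx^\dagger$.
\end{proof}

If the eigenvalues of a normal matrix fill an annulus about the origin, then the delay can
be proportional to the order of the matrix. The following criterion involves only the
matrix and the observed data.

\begin{theorem}\label{thm:net}
There is an absolute constant $c>0$ with the following property. Let $T$ be a normal
matrix or operator, and let $\mu$ be its spectral measure for the vector $y^\delta$.
Suppose that, for some $r_0,\eta,\kappa>0$,
\[
 \mu(D(z,\eta r_0))\ge\kappa^2\eta^2\qquad\text{whenever }r_0/2\le|z|\le r_0 .
\]
Then $\|Tx-y^\delta\|\ge c\kappa$ for all $x\in\K_\ell(T,y^\delta)$ and all
$1\le\ell\le c\eta^{-2}$.
\end{theorem}

\begin{proof}
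We may assume that $r_0=1$. Let $\deg p\le\ell$ and $p(0)=1$. By Fubini's theorem,
\[
 \|p(T)y^\delta\|^2
 \ge\frac1{\pi\eta^2}\int_{\frac12\le|z|\le1}\int_{D(z,\eta)}|p|^2d\mu\,dA(z)
 \ge\frac{\kappa^2}\pi\int_{\frac12\le|z|\le1}\min_{D(z,\eta)}|p|^2\,dA(z),
\]
where $dA$ is area measure. Lemma~\ref{lem:sample} bounds the last integral from below.
\end{proof}

\begin{coro}\label{cor:periodic}
Let $d=2$ and $D(0,r_0)\subset\Sigma$. Let $T_n$ be the blurring matrix for $n\times n$
images with periodic boundary conditions. Suppose that each unitary discrete Fourier
coefficient of $y^\delta$ whose eigenvalue has modulus at least $r_0/4$ has modulus at
least $\beta/n$. Then, with $c>0$ depending only on $k$ and $r_0$,
\[
 \|T_nx-y^\delta\|\ge c\beta\qquad(x\in\K_\ell(T_n,y^\delta),\ 1\le\ell\le cn^2).
\]
\end{coro}

\begin{proof}
The matrix is normal with eigenvalues $\hat k(2\pi j/n)$, $j\in\Z^2$. Since $\hat k$ is
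Lipschitz continuous, every point of $\Sigma$ lies within $\eta r_0$ of an eigenvalue,
where $\eta=C/n$. For small $c$, the range of $\ell$ is empty unless $\eta\le1/4$. Apply
Theorem~\ref{thm:net} with $\kappa=\beta/C$.
\end{proof}

\begin{exmp}
For a single pixel of unit intensity and exact data, the hypothesis holds with
$\beta=r_0/4$. The error of every Arnoldi-type method then stays above a fixed constant
for $cn^2$ steps. For the iGKT method with $\alpha=\|k\|_1^2/\ell^2$, the squared
right-hand side of \eqref{eq:iterr} is a multiple of a Riemann sum for
$\int\alpha/(\alpha+|\hat k|^2)$ over a period cell. This integral tends to zero with
$\alpha$. So for large $n$, any fixed accuracy is reached in a number of Golub-Kahan steps
that is independent of $n$.
\end{exmp}

\section{Conclusion}\label{sec:end}
For normal operators with connected spectrum, the quantity $r_\ell$ decides whether the
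Arnoldi process can replace Golub-Kahan bidiagonalization. For deblurring, it can be read
off the transfer function. It decays logarithmically for one-sided motion blur, and it
does not tend to zero for generic point spread functions in two or more dimensions.

The results have limits. Hypothesis \eqref{H} excludes compact operators, and on bounded
domains we prove a delay rather than divergence. Lemma~\ref{lem:oracle} does not cover
randomized algorithms. Nor does it cover methods that use the pixel structure, for
instance to obtain the transpose by flipping the image. We do not know whether the factor
$(m+1)^2$ in Theorem~\ref{thm:motion}(b) is sharp.

\appendix
\section{Appendix}

\subsection{Reduction to polynomials}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We may assume that the distance is positive. Let $f$ be a unit vector orthogonal to
$\K_{\ell,m}$ such that $\langle x^\dagger,f\rangle$ equals this distance. Let $Z$ be the
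finite-dimensional span of the vectors $P^*f$, where $P$ runs over all products of at most
$\ell+m$ factors $T$ or $T^*$, including $P=I$.

We build an isometry $J$ on the span $N$ of the vectors seen so far, starting from
$Jy^\delta=y^\delta$. When the algorithm names a vector $v\notin N$, we extend $J$ by
mapping the new direction into the orthogonal complement of $JN+Z$. To answer a request
for $Tv$, we extend $J$ by one more dimension if necessary, so that $TJv$ is in its range,
and return $J^{-1}TJv$. Requests for $T^*v$ are handled in the same way. The output $x$ is
treated as a named vector.

By induction, after $a$ forward and $b$ transposed products, $JN$ lies in the sum of
$\K_{a+1,b}$ and the spaces $PZ^\perp$, where $P$ has at most $a+b$ factors. All these
spaces are orthogonal to $f$. Extend $J$ to a unitary operator $U^*$. Then all answers are
correct for $UTU^*$, and $\|x-Ux^\dagger\|=\|Jx-x^\dagger\|\ge\langle x^\dagger,f\rangle$.
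\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\Lambda=\Sigma\setminus\{0\}$ if $T$ is normal, and
$\Lambda=\partial\hull\setminus\{0\}$ otherwise. For $\lambda\in\Lambda$, the operator
$(T-\lambda)^*$ is not bounded below on any subspace of finite codimension. For normal $T$
this follows from the spectral theorem. In general it holds because nonisolated boundary
points of the spectrum belong to both the left and the right essential spectrum
\cite[Theorem~XI.6.8]{Con}.

Let $\mathcal P$ be the space of polynomials of the given degrees, regarded as functions
on $\Lambda$. The operator $p(T,T^*)$ and the value $p(0,0)$ depend linearly on
$p\in\mathcal P$. Put $E=E_{\ell,m}$, which we may assume to be positive. Then
$E|p(0,0)|\le\sup_\Lambda|z|^s|p|$ on $\mathcal P$, where we use the maximum principle if
$T$ is not normal.

Fix $0<\theta<1$. Since $\mathcal P$ has finite dimension, there are finitely many
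$\lambda_j\in\Lambda$ with
$\max_j|\lambda_j|^s|p(\lambda_j)|\ge\theta\sup_\Lambda|z|^s|p|$ on $\mathcal P$. By the
Hahn-Banach theorem, $p(0,0)=\sum c_j|\lambda_j|^sp(\lambda_j)$ with
$\sum|c_j|\le1/(\theta E)$. Choose positive weights $\mu_j\ge\theta^2E|c_j|$ with sum one.
Then
\[
 \theta^2E\,|p(0,0)|\le n(p):=
 \Bigl(\sum_j\mu_j|\lambda_j|^{2s}|p(\lambda_j)|^2\Bigr)^{1/2},
\]
and $n$ is a norm on $\mathcal P$.

Let $S=|T|^s$ and $\eta>0$. Choose unit vectors $u_j$ successively, with
$\|(T-\lambda_j)^*u_j\|\le\eta$ and with $u_j$ orthogonal to $u_{j'}$ and $S^2u_{j'}$ for
$j'<j$. Then $|\langle Tu_j,u_j\rangle|\ge|\lambda_j|-\eta$ and
$\|T^*u_j\|\le|\lambda_j|+\eta$. For $s\ge1$, Jensen's inequality gives
$\|Su_j\|\ge\|Tu_j\|^s$. For $s<1$, Kato's inequality \cite{Kato},
\[
 |\langle Tu,u\rangle|\le\||T|^su\|\,\||T^*|^{1-s}u\|,
\]
and Jensen's inequality give $|\langle Tu_j,u_j\rangle|\le\|Su_j\|\,\|T^*u_j\|^{1-s}$. In
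both cases, $\|Su_j\|\ge\theta|\lambda_j|^s$ for small $\eta$.

The vectors $Su_j$ are orthogonal, so
$x^\dagger=\rho S\sum_j\sqrt{\mu_j}\,Su_j/\|Su_j\|$ belongs to $\X_{s,\rho}$, and
$\langle x^\dagger,u_j\rangle=\rho\sqrt{\mu_j}\|Su_j\|$. Moreover,
\[
 |\langle p(T,T^*)x^\dagger,u_j\rangle-p(\lambda_j)\langle x^\dagger,u_j\rangle|
 \le C\eta\rho\,n(p),
\]
with $C$ independent of $\eta$ and $p$. For $p(0,0)=1$ and small $\eta$, Bessel's
inequality yields
\[
 \|p(T,T^*)x^\dagger\|\ge\rho(\theta-C'\eta)\,n(p)\ge\rho(\theta-C'\eta)\theta^2E .
\]
For exact data, every $x^\dagger-x$ with $x\in\K_{\ell,m}$ has the form
$p(T,T^*)x^\dagger$ with such a $p$. Let $\eta\to0$ and $\theta\to1$ to obtain the
inequality. If $m=0$, then every $p$ with $p(0)=1$ arises in this way. For normal $T$, the
spectral theorem therefore gives the reverse inequality.
\end{proof}

\subsection{Polynomial filters}
\begin{proof}[Proof of Lemma~\ref{lem:BW}]
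The function $s\log|z|+\log|p|-(\ell+s)g$ is subharmonic in $\Omega$ and bounded above at
infinity. On $\hull$, the function $|z|^s|p|$ attains its maximum on $\partial\hull$. So
the first claim follows from the maximum principle. For the second, apply the maximum
principle to $|z/\phi_\eps(z)|^s|p(z)|$ in $\{g<\eps\}$ and evaluate at $0$. Finally, take
$\eps=1/\ell$.
\end{proof}

Write $\Psi(w)=\gamma w+O(1)$ at infinity, with $\gamma>0$. For $z\in\hull$, the function
$v\mapsto\gamma/(\Psi(1/v)-z)$ is a normalized univalent function on the unit disc. The
distortion theorem \cite[Chapter~2]{Dur} gives
\begin{equation}\label{eq:kernel}
 \Phi(w,z):=\frac{w\Psi'(w)}{\Psi(w)-z},\qquad
 |\Phi(w,z)|\le\frac{|w|+1}{|w|-1}=\coth\bigl(\tfrac12\log|w|\bigr).
\end{equation}
The function $r(\eps)=\min_{|w|=e^\eps}|\Psi(w)|$ is continuous and increases to infinity.
Integrating \eqref{eq:kernel} with $z=0$ along rays shows that $r(\eps)/\sinh^2(\eps/2)$
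is nonincreasing. Its limit at infinity is $4\gamma$, and $4\gamma\ge\max_\Sigma|z|$ by
Koebe's theorem. Hence
\begin{equation}\label{eq:koebe}
 r(\eps)\ge\tfrac14\eps^2\max_\Sigma|z|,\qquad
 r(t\eps)\le2t^2r(\eps)\quad(t\ge1,\ t\eps\le2).
\end{equation}

The next proof smooths the Faber series of the Cauchy kernel, an idea that goes back to
Dzyadyk \cite{DS}. The wedge-shaped contour makes the constant independent of the set.

\begin{lemma}\label{lem:approx}
Let $\Sigma$ be a compact connected set with more than one point, and let
$g(\zeta)=\eps>0$. There is a Jordan domain $V\supset\{g<\eps\}$ with $\zeta\in\partial V$
that has the following property. If $f$ is analytic in $V$, continuous on $\overline V$,
and bounded by one, and if $n\ge1/\eps$ is an integer, then some polynomial $P$ of degree
less than $2n$ satisfies $|f-P|\le15e^{-n\eps}$ on $\hull$.
\end{lemma}

\begin{proof}
Let $\zeta=\Psi(w_0)$, let $\Gamma$ be the closed curve $w=w_0e^{|t|+\ii t}$,
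$|t|\le\pi$, and let $V$ be the interior of $\Psi(\Gamma)$. For $z\in\hull$,
\[
 f(z)=\frac1{2\pi\ii}\int_\Gamma f(\Psi(w))\,\Phi(w,z)\,\frac{dw}w,\qquad
 \Phi(w,z)=\sum_{j\ge0}F_j(z)w^{-j},
\]
where $F_j$ is the Faber polynomial of degree $j$. Let $\Phi_n$ be the de la Vall\'ee
Poussin mean of this series that retains the terms $j\le n$ and removes the terms
$j\ge2n$. This mean has norm at most $3$ on every circle. By \eqref{eq:kernel},
$|\Phi|\le3n$ and hence $|\Phi-\Phi_n|\le12n$ for $|w|=e^{1/n}$. Since $w^n(\Phi-\Phi_n)$
is analytic at infinity, we have $|\Phi-\Phi_n|\le12en|w|^{-n}$ for $|w|\ge e^{1/n}$.
Define $P$ by replacing $\Phi$ with $\Phi_n$ in the integral. Then
\[
 |f(z)-P(z)|\le\frac{12en}{2\pi}\int_{-\pi}^\pi e^{-n(\eps+|t|)}\sqrt2\,dt
 \le15e^{-n\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $r=r(\eps_0)$ with $\eps_0\ge1/\ell$, and put $\eps=20N\eps_0$. If $\eps>1$, then
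$\max_\Sigma|z|\le1600N^2r$ by \eqref{eq:koebe}, and $p=1$ will do.

Let $\eps\le1$. The set $K=\{g\le\eps\}$ contains $D(0,r(\eps))$ and has the Green
function $(g-\eps)_+$. Apply Lemma~\ref{lem:approx} to $K$ and a point $\zeta$ with
$g(\zeta)=2\eps$ and $|\zeta|=r(2\eps)$. Let $f$ map $V$ conformally onto the unit disc
with $f(0)=0$. By Koebe's theorem and \eqref{eq:koebe},
\[
 |f'(0)|\ge\frac1{4r(2\eps)}\ge\frac1{32\,r(\eps)} .
\]
With $n=\lceil7/\eps\rceil\le8/\eps$, we obtain a polynomial $P$ with $|f-P|\le1/64$ on
$K$. Cauchy's estimate gives $|P'(0)|\ge1/(64\,r(\eps))$. The polynomial
\[
 p_1(z)=\frac{P(z)-P(0)}{zP'(0)}
\]
satisfies $p_1(0)=1$ and $|p_1(z)|\le128\,r(\eps)/|z|$ on $K$. By the maximum principle on
$D(0,r(\eps))$, it is also bounded by $128$ on $K$.

Put $p=p_1^N$. Its degree is at most $16N/\eps\le\ell$. The polynomial $q=(1-p)/z$
satisfies $|q|\le C/|z|$ on $K$, and hence $|q|\le C/r(\eps)$, again by the maximum
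principle. Since $r\le r(\eps)\le800N^2r$ by \eqref{eq:koebe}, the lemma follows.
\end{proof}

\subsection{A sampling inequality}
We use the standard oscillation argument for sampling in Fock spaces; see \cite{Zhu}.

\begin{lemma}\label{lem:sample}
There are absolute constants $c,C>0$ such that, if $\ell\ge1$, $\eta^2\ell\le c$, and
$\deg p\le\ell$, then
\[
 |p(0)|^2\le C\int_{\frac12\le|z|\le1}p_*(z)^2\,dA(z),\qquad
 p_*(z)=\min_{D(z,\eta)}|p| .
\]
\end{lemma}

\begin{proof}
Put $M=512\ell$ and $\theta=\eta\sqrt M$. We may assume that $\theta\le1/2$. Fix $a$ with
$5/8\le|a|\le7/8$, and let $F(z)=|p(a+z)|e^{-M|z|^2/2}$. The monomials are orthogonal for
the Gaussian weight, with squared norms $\pi j!/M^{j+1}$. With norms in $L^2(\C)$, it
follows that
\[
 |p(a)|^2\le\frac M\pi\|F\|^2,\qquad
 \int_{|z|>1/8}F^2\,dA\le64\,\frac{\ell+1}M\|F\|^2\le\frac14\|F\|^2 .
\]
For each $z$, the entire function $f_z(h)=p(a+z+h)e^{-M\bar zh-M|z|^2/2}$ has modulus
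$F(z+h)e^{M|h|^2/2}$. For $|h|\le\eta$, the interior estimate for $f_z'$ gives
\[
 |f_z(h)-f_z(0)|\le C\theta\,\widetilde F(z),\qquad
 \widetilde F(z)^2=M\int_{|v|\le M^{-1/2}}F(z+v)^2\,dA(v),
\]
and $\|\widetilde F\|=\sqrt\pi\|F\|$. Since $M\eta|z|\le\theta^2+M|z|^2/4$, we also have
$|f_z(h)|\le2|p(a+z+h)|e^{-M|z|^2/4}$. Therefore
\[
 F(z)\le2p_*(a+z)e^{-M|z|^2/4}+C\theta\,\widetilde F(z).
\]
Take $L^2$ norms over $|z|\le1/8$. For small $\theta$, the last term and the part of $F$
outside this disc contribute at most $\frac34\|F\|$ together. Hence
\[
 |p(a)|^2\le CM\int_{\frac12\le|v|\le1}p_*(v)^2e^{-M|v-a|^2/2}\,dA(v).
\]
Average over the annulus $5/8\le|a|\le7/8$. The mean of $|p(a)|^2$ is at least $|p(0)|^2$,
and the mean of $Me^{-M|v-a|^2/2}$ is bounded by an absolute constant.
\end{proof}

\end{document}
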